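# The Memory Needed to Track Point Processes on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Willett track the rates of a multivariate Hawkes process on arbitrary event streams with regret $O(\sqrt T)$, with a constant that is the same for every non-increasing influence function. Their method is a small recursion when the influence is exponential, but in general it must store past events. This paper determines how much of that storage can be removed, by any method. For a rectangular influence function of width $B$, the optimal worst-case regret of a deterministic tracker with $m$ bits is $\Theta((T/B)\ln(B/m))$, so regret $O(\sqrt T)$ can require $\Omega(\sqrt T)$ bits. For a power law $\tau^{-\gamma}$ on a network of rank $r$, regret $\sqrt T$ requires $(1+o(1))\,r\ln^3T/(48\pi^2\gamma\ln2)$ bits, and this many suffice. We also find the exact, smaller constant for data generated by the model.

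## I. Introduction

In a Hawkes model, each event raises the rates of neighboring actors by an amount that fades according to an influence function. Three shapes are common:

- **Exponential:** the effect decays by a fixed factor in each round.
- **Rectangular:** the effect lasts for a fixed period and then stops.
- **Power law:** the effect has no characteristic time scale, as in Omori's law for aftershocks [2].

Hall and Willett [1] developed an online method for such models, partly to avoid the event buffers of batch methods. Their regret bound covers all three shapes, but their implementation treats them differently. With exponential influence the dynamical model has a constant linear part. In general, as they point out, computing it may require many stored observations. We ask whether a better method could keep the guarantee and discard the buffer.

Our results, all with matching upper and lower bounds, are as follows.

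- (a) For a window of width $B$, the best regret with $m$ bits is of order $(T/B)\ln(B/m)$, for all $m$ between order $\ln^2B$ and order $B$.
- (b) For a power law with exponent $\gamma>1$ on a network of rank $r$, regret $T^{1-\alpha}$ on all streams takes $(1+o(1))\,r\alpha^3\ln^3T/(6\pi^2\gamma\ln2)$ bits.
- (c) If regret is only required in expectation under the model, the factor $6\gamma$ in (b) becomes $24(2\gamma-1)$.

The closest earlier work concerns approximating a decayed sum. Sliding-window sums have tight space bounds for multiplicative [3] and additive [4] error. Cohen and Strauss [5] and Kopelowitz and Porat [6] treat polynomial decay, for which the space is logarithmic at constant accuracy. Lower bounds for approximation do not imply lower bounds for regret, since a tracker can have small regret while being far from the model's rate.

Sums of $O(\ln^2T)$ exponentials approximate a power law to polynomial accuracy [7], so the *order* $\ln^3T$ of our upper bound is already available. Recent work studies the number of exponential modes needed [8], [9], [10] and their use in Hawkes models [11]. Andersson and Yehudayoff [12] bound the space of exact online convolution with continuous operations. Finite-state prediction against constant comparators is studied in [13], [14]. To our knowledge, none of these gives the trade-off in (a), a cubic lower bound for arbitrary nonlinear trackers, or the constants in (b) and (c).

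Several tools are borrowed. These are the use of rational functions to bound Hankel eigenvalues [15], Marton's sequential coupling [16], the copying representation of a linear binary process [17], and Prouhet's patterns with vanishing moments. For uniform bits, sharp counts of such patterns appear in [18]. That discounted gradient sums profit from trends at small cost is familiar from [19].

Section II fixes the model. Section III introduces finite-memory trackers and a correction step used in the upper bounds. Section IV states the results, and Section V discusses computation. Proofs and a notation legend are in the appendices.

## II. Problem Formulation

We use the discretized model of [1], with unit bins, events on the grid, and at most one event per actor per bin. A stream is any sequence $x_1,\dots,x_T\in\{0,1\}^p$. Given a baseline $\bar\mu$, a nonnegative matrix $W$, and an influence function $h\ge0$ on the positive integers, the Hawkes rate is
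$$\lambda_t=\bar\mu+\sum_{1\le s<t}Wh(t-s)x_s. \tag{1}$$
We assume that for some $\kappa>0$ and every actor $k$,
$$\bar\mu_k\ge\kappa,\qquad \bar\mu_k+\|h\|_1\sum_lW_{kl}\le1-\kappa . \tag{2}$$
The loss of a prediction $\hat\lambda\in(0,\infty)^p$ is that of [1]:
$$\ell_t(\hat\lambda)=\langle\mathbf 1,\hat\lambda\rangle-\langle x_t,\ln\hat\lambda\rangle .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ norm over time. Entropies are in nats, and the constants $c,C>0$ may change from line to line.

Let $P$ be the law under which, given the past, the entries of $x_t$ are independent Bernoulli variables with means $\lambda_t$. Put $\bar x_t=E_Px_t$. Under $P$, the inequality $\ln z\le z-1$ gives
$$\big|\sqrt{\hat\lambda_t}-\sqrt{\lambda_t}\big|^2\le E\big[\ell_t(\hat\lambda_t)-\ell_t(\lambda_t)\mid x_{<t}\big]\le\sum_k\frac{(\hat\lambda_{t,k}-\lambda_{t,k})^2}{\hat\lambda_{t,k}} \tag{3}$$
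for any prediction based on $x_{<t}$.

Let $\mathcal Hf=W(h*f)$. For any stream, define the sequence
$$y=\sum_{n\ge0}\mathcal H^n\big[(x-\lambda)\mathbf 1_{[1,T]}\big] \tag{4}$$
on $\mathbb Z$. By (2), $\sum_n\mathcal H^n$ is a convolution whose coefficients have total norm at most $C(p,\kappa)$. On $[1,T]$ we have $y=x-\bar x$ and $\lambda=\bar x+\mathcal Hy$. The entries of $x-\lambda$ are orthogonal under $P$, so every deterministic sequence $\phi$ satisfies
$$E_P\langle\phi,y\rangle^2\le C\|\phi\|^2. \tag{5}$$

## III. Online Learning with Finite Memory

**Definition 1 (Tracker and regret).** An *$m$-bit tracker* has a state $S_t\in\{0,1\}^m$, with $S_0$ fixed. It predicts $\hat\lambda_t=G_t(S_{t-1})$ and updates $S_t=F_t(S_{t-1},x_t)$. The maps are deterministic and may depend arbitrarily on $t$, $T$ and the model. Its *regret* is
$$R_T(x)=\sum_{t=1}^T\big(\ell_t(\hat\lambda_t)-\ell_t(\lambda_t)\big).$$

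The rate (1) follows the dynamical model of [1] exactly. For non-increasing $h$, Theorem 1 of [1] therefore gives $R_T(x)\le C\sqrt T$, with $C$ independent of $h$. A lower bound for this one comparator also applies when comparators may drift or $W$ is unknown.

Our upper bounds first compute a compressed rate $\tilde\lambda_t$. On streams with strong trends, its error can add substantially to the regret, but gradient steps gain on those same streams. To make this precise, fix $\sigma_0\in(0,1]$ and define the dual norms
$$\|f\|_\pm^2=\frac1{2\pi}\int_{-\pi}^{\pi}(|\omega|+\sigma_0)^{\pm1}|\mathcal Ff(\omega)|^2\,d\omega ,$$
where $\mathcal F$ is the Fourier transform. With $\sigma_i=2^i\sigma_0$, let
$$(\mathcal Kf)_t=\sum_{i\ge0:\ \sigma_i\le1}\ \sum_{s<t}e^{-\sigma_i(t-s)}f_s .$$

**Algorithm 1 (Gradient correction).** For $t=1,\dots,T$, with entrywise products and quotients:

1. Obtain $\tilde\lambda_t$ from the compressed tracker.
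2. Predict $\hat\lambda_t=\tilde\lambda_t+C_1\eta\,[(\mathcal Kg)_t+\tilde\lambda_t(\mathcal K\xi)_t]$.
3. Observe $x_t$, and set $\xi_t=x_t-\tilde\lambda_t$ and $g_t=\xi_t/\tilde\lambda_t$.

**Lemma 1.** *There are $c,C,C_1>0$, depending only on $p$ and $\kappa$, such that the following holds for $0<\eta\le c\sigma_0$. Suppose an $m$-bit tracker satisfies $|\tilde\lambda_t-\lambda_t|\le\kappa/2$, and that on every stream $\lambda-\tilde\lambda$ extends to a sequence $e$ on $\mathbb Z$ with*
$$\|e\|_+\le\eta\big(\|y\|_-+\sqrt T\big). \tag{6}$$
*Then Algorithm 1 can be run with $m+C\ln^2(1/\eta)$ bits, and its regret is at most $C\eta T\ln(2/\sigma_0)$ on every stream.*

## IV. Main Results

### A. Rectangular influence functions

**Theorem 1 (Regret with a finite window).** *Let $p=1$, $\bar\mu=1/4$, $W=1/(2B)$ and $h(\tau)=\mathbf 1_{[1\le\tau\le B]}$. There is an absolute constant $C$ such that, for $T\ge2B$ and $C\ln^2B\le m\le B/C$,*
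$$\frac1C\,\frac TB\ln\frac Bm\ \le\ \inf_{m\text{-bit trackers}}\ \max_xR_T(x)\ \le\ C\,\frac TB\ln\frac Bm .$$
*The lower bound holds for all $1\le m\le B/C$.*

With $B=\lceil\sqrt T\rceil$, any guarantee of order $\sqrt T$ needs $\Omega(B)$ bits. Storing the whole window is then optimal up to a constant factor.

No non-increasing influence function is much worse. Exponential histograms approximate any such decayed sum to relative error $\epsilon$ with $O(\epsilon^{-1}\ln^2T)$ bits [3], [5]. This gives regret $O(\sqrt T)$ with $O(\sqrt T\ln^2T)$ bits.

Theorem 1 also separates prediction from approximation. An $m$-bit estimate of the rate has worst-case error $\Omega(1/m)$ [4], while the regret per round can be as small as $O(B^{-1}\ln(B/m))$.

### B. Power-law influence functions

Fix $h(\tau)=(\tau+\tau_0)^{-\gamma}$ with $\gamma>1$ and $\tau_0\ge0$. Fix a network satisfying (2), with $r=\operatorname{rank}W\ge1$, and fix $\alpha\in(0,1)$. Put $\epsilon=T^{-\alpha}$ and $L=\ln T$.

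We treat two criteria together. The value $\zeta=1$ refers to $\max_xR_T(x)$, and $\zeta=1/2$ refers to $E_PR_T$. Define
$$u(z)=\zeta\alpha-(\gamma-1+\zeta)z,\qquad c_\zeta=\frac1{2\pi^2}\int_0^{z_*}u(z)^2dz=\frac{(\zeta\alpha)^3}{6\pi^2(\gamma-1+\zeta)},$$
where $z_*<\alpha$ is the root of $u$. The proofs show that the influence of events of age about $T^z$ must be kept to relative precision $T^{-u(z)}$.

Let $\theta>0$ be small and fixed, and put $J=\lceil z_*/\theta\rceil$. We write $X\lesssim Y$ if $X\le T^{O(\theta)}Y$ for all large $T$. Constants in $O(\theta)$ do not depend on $\theta$, while other constants may.

**Lemma 2 (Compression).** *There is a tracker with $m\ln2\le(rc_\zeta+O(\theta))L^3$ whose output satisfies $|\tilde\lambda_t-\lambda_t|=o(1)$ uniformly, and:*

- *if $\zeta=1$, then (6) holds with $\sigma_0=T^{-J\theta}$ and some $\eta$ with $\epsilon\le\eta\lesssim\epsilon$;*
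- *if $\zeta=1/2$, then $E_P\sum_t|\tilde\lambda_t-\lambda_t|^2\lesssim\epsilon T$.*

For the converse, draw the stream from $P$. Given a time $t$ and $1\le j<J$, put
$$A_j=\lceil T^{j\theta}\rceil,\qquad O_j=x_{\le t-A_j},\qquad f_j(s)=W\sum_{0\le a<A_j}h(s+a)x_{t-a}.$$
Thus $f_j$ is the future influence of the last $A_j$ observations.

**Lemma 3 (Small regret reveals the influence).** *Suppose a tracker has regret at most $\epsilon T$ under criterion $\zeta$. Then there are a time $t\in[T/3,2T/3]$ and functions $Z_j$ of $x_{\le t}$, each of entropy $O(L^2)$, such that for $1\le j<J$:*

- *$Z_j$ determines $f_j(s)$ to within $T^{-4}$ for all $s\ge2A_j$;*
- *with probability $1-o(1)$, a function of $(S_t,Z_j,O_j)$ is within $L^2(\epsilon A_j)^\zeta$ of $f_j$ in $\ell_2[1,2A_j]$.*

**Lemma 4 (Information in one range of ages).** *Let $2\le j<J$, and let $Y$ be a function of $x_{\le t}$. Suppose that with probability $1-o(1)$, a function of $(Y,O_j)$ is within $2L^2(\epsilon A_j)^\zeta$ of $f_j-f_{j-1}$ in $\ell_2[2A_{j-1},A_j]$. Then*
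$$I(Y;O_{j-1}\mid O_j)\ge r\theta L^3\Big(\frac{u(j\theta)^2}{2\pi^2}-O(\theta)\Big).$$

**Theorem 2 (Memory for a power law).** *Let $m_{\rm all}$ be the least number of bits with which $\max_xR_T(x)\le T^{1-\alpha}$ is attainable. Let $m_P$ be the least number with which $E_PR_T\le T^{1-\alpha}$ is attainable. As $T\to\infty$,*
$$m_{\rm all}=(1+o(1))\frac{r\alpha^3\ln^3T}{6\pi^2\gamma\ln2},\qquad m_P=(1+o(1))\frac{r\alpha^3\ln^3T}{24\pi^2(2\gamma-1)\ln2}.$$

For exponential influence, rounding the usual recursion gives bounded regret with $r$ numbers of $O(\ln T)$ bits each. A power law needs $\Omega(r\ln^2T)$ such numbers, whatever the update rule. Protection against arbitrary streams multiplies the memory by $8-4/\gamma$, asymptotically.

The lower bound on $m_P$ also holds for randomized trackers, by fixing the best seed. Moreover, an additive error $T^{-\alpha}$ in the rate costs regret $O(T^{1-\alpha})$. Maintaining the decayed sum $\sum_{s<t}(t-s)^{-\gamma}x_s$ to that accuracy therefore needs $\Omega(\ln^3T)$ bits.

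## V. Computational Complexity

Definition 1 charges only for data-dependent information carried between rounds. The clock, precomputed tables and work within a round are free. This strengthens the lower bounds, but the upper bounds make no claim about running time.

Algorithm 1 itself uses $O(p\ln(2/\sigma_0))$ operations per round. The tracker of Lemma 2 uses precomputed eigenvectors of Hankel operators. Theorem 2 is asymptotic, and lower-order terms may dominate at practical horizons.

## VI. Conclusion

The guarantee of Hall and Willett is uniform over non-increasing influence functions, but the memory it requires is not. Logarithmic memory suffices for exponentials. Power laws need order $\ln^3T$ bits, with the constant in Theorem 2, and long windows can need order $\sqrt T$ bits. Our matching upper bounds concern a known network and its exact Hawkes rate. We have not determined the additional memory needed to learn $W$ or to follow drifting comparators.

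## Appendix A: Proof of Lemma 1

Extend $g$ and $\xi$ by zero. Let $n_0\le C\ln(2/\sigma_0)$ be the number of rates in $\mathcal K$. The symbol of $\mathcal K$ is $\sum_iz_i/(1-z_i)$, where $z_i=e^{-\sigma_i-\mathrm i\omega}$. We have
$$1+2\operatorname{Re}\frac{z_i}{1-z_i}=\frac{1-|z_i|^2}{|1-z_i|^2}\ge\frac{c\,\sigma_i}{\sigma_i^2+\omega^2},\qquad \Big|\frac{z_i}{1-z_i}\Big|\le\frac C{\sqrt{\sigma_i(|\omega|+\sigma_0)}} .$$
For each $\omega$, some $\sigma_i$ is comparable to $|\omega|+\sigma_0$. Summing over $i$ gives
$$\langle f,\mathcal Kf\rangle\ge c\|f\|_-^2-n_0\|f\|^2,\qquad\|\mathcal Kf\|^2\le C\sigma_0^{-1}\|f\|_-^2. \tag{7}$$
Also $\|\mathcal Kf\|_\infty\le2\|f\|_\infty/\sigma_0$. So all predicted rates exceed $\kappa/4$ when $\eta/\sigma_0$ is small.

On $[1,T]$ we have $x-\lambda=\xi-e$, and
$$\|e\mathbf 1_{[1,T]}\|_-\le\sigma_0^{-1/2}\|e\|\le\sigma_0^{-1}\|e\|_+ .$$
Hence (4) and (6) give $\|y\|_-\le C\|\xi\|_-+C(\eta/\sigma_0)(\|y\|_-+\sqrt T)$. For small $\eta/\sigma_0$, this yields $\|y\|_-\le C\|\xi\|_-+\sqrt T$. With $Q=\|g\|_-^2+\|\xi\|_-^2$, duality now gives $\langle g,e\rangle\le C\eta(Q+T)$.

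Note that $\nabla\ell_t(\tilde\lambda_t)=-g_t$. Use convexity to compare $\tilde\lambda$ with $\lambda$, and Taylor's theorem to compare $\hat\lambda$ with $\tilde\lambda$. By (7),
$$\begin{aligned}R_T&\le\langle g,e\rangle-C_1\eta\big(\langle g,\mathcal Kg\rangle+\langle\xi,\mathcal K\xi\rangle\big)+CC_1^2\eta^2\big(\|\mathcal Kg\|^2+\|\mathcal K\xi\|^2\big)\\&\le\eta Q\big(C-cC_1+CC_1^2\eta/\sigma_0\big)+C(1+C_1n_0)\eta T .\end{aligned}$$
Choose $C_1$ large and then $\eta/\sigma_0$ small, so that the coefficient of $Q$ is negative.

The filters consist of $2pn_0$ scalar recursions with values of size $O(1/\sigma_0)$. Round each to a multiple of $\eta^2$ in every round. This takes $O(\ln^2(1/\eta))$ bits and changes each prediction by $O(\eta)$. ∎

## Appendix B: Proof of Theorem 1

**Lower bound.** Fix a tracker. We construct a random stream in consecutive blocks of length $B$. Within each block the bits will be independent with means $\bar x_t\in[1/4,3/4]$. Each block will also be independent of the tracker's state at its start. It follows that $E\ell_t(\hat\lambda_t)\ge E\ell_t(\bar x_t)$.

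Put $z_t=\lambda_t-\bar x_t=\frac1{2B}\sum_{s=t-B}^{t-1}y_s$. The window meets at most two blocks, so $Ez_t^2\le C/B$. Taylor's theorem gives
$$ER_T\ge\sum_tE[z_ty_t/\bar x_t]-CT/B. \tag{8}$$
Consider a full block starting after time $t_0\ge B$. For $1\le i,s\le B$, write
$$U_i=y_{t_0-B+i},\qquad V_s=y_{t_0+s}/\bar x_{t_0+s}.$$
This block contributes $\frac1{2B}E\sum_{s\le i}V_sU_i$ to the sum in (8).

Split $\{1,\dots,B\}$ into intervals of length $b=\lfloor B/m\rfloor$, the last possibly shorter. Let $Z$ consist of $S_{t_0}$ and the sums of $U$ over these intervals. Then $H(Z)\le Cm\ln b$. We construct a coupling of $(U,Z)$ with $V$ in which $V$ is independent of $Z$. The new block is then drawn from its conditional law given $(U,Z)$.

By Hilbert's inequality, the matrix with off-diagonal entries $1/(\pi(i-s))$ and zero diagonal has norm at most one. It is therefore the cross-covariance of two standard Gaussian vectors. Take these independent of $Z$, and threshold them to obtain $V$ and a vector $U^*$ with the law of $U$.

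The derivative of a bivariate Gaussian distribution function with respect to the correlation is its density. All thresholds lie in $[-1,1]$. Hence $EV_sU_i^*\ge c/(i-s)$ for $s<i$, and $EV_iU_i^*=0$. Let $w_i$ be the sum of $V_s$ over those $s\le i$ in the same interval as $i$. Then $Ew_i^2\le Cb$, and for large $b$,
$$E\sum_iw_iU_i^*\ge c\,\frac Bb\sum_{d<b}\frac{b-d}d\ge cB\ln b .$$

Let $\beta_i=E[U_i\mid Z,U_{<i}]$. Generate $U$ from $U^*$ one coordinate at a time, using fresh coins. Write $\bar x$ for the mean of the $i$th underlying bit.

- If $\beta_i>0$, change a zero to a one with probability $\beta_i/(1-\bar x)$.
- If $\beta_i<0$, change a one to a zero with probability $|\beta_i|/\bar x$.

This gives $(U,Z)$ its correct law, and each probability is at most $4|\beta_i|$. Pinsker's inequality and the chain rule give $2\sum_iE\beta_i^2\le I(U;Z)\le H(Z)$. Therefore
$$\Big|E\sum_iw_i(U_i-U_i^*)\Big|\le4\sum_iE|w_i\beta_i|\le C\sqrt{Bb\,H(Z)}\le CB\sqrt{\ln b}.$$

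The pairs $s<i$ in different intervals contribute a linear form in $V$ whose coefficients are functions of $Z$. Its mean is zero. So each full block after the first contributes at least $c\ln b-C\sqrt{\ln b}$ to (8), and there are at least $T/(3B)$ such blocks. Draw the first block and any final partial block independently. The lower bound follows when $B/m$ is large enough.

**Upper bound.** Now take $b=\lceil C_2(B/m)\ln(B/m)\rceil$ with $C_2$ large, and $\sigma_0=1/b$. The hypothesis on $m$ makes $b/B$ as small as we wish.

Let $Y_t=\sum_{s\le t}y_s$. Let $\tilde Y_{ib}$ be the mean of $Y$ over $((i-1)b,ib]$, and interpolate $\tilde Y$ linearly. Set
$$\tilde\lambda_t=\bar x_t+\frac{Y_{t-1}-\tilde Y_{t-1-B}}{2B},\qquad e_t=\frac{(\tilde Y-Y)_{t-1-B}}{2B}.$$
On $[1,T]$ we have $e=\lambda-\tilde\lambda$ and $|e_t|\le b/B$.

To compute $\tilde\lambda$, let $N_t=\sum_{s\le t}x_s$, and let $\Sigma_i$ be the sum of $N$ over $((i-1)b,ib]$. Store the last $\lceil B/b\rceil+3$ differences $\Sigma_i-\Sigma_{i-1}$, which are integers in $[0,b^2]$. For the last complete interval $i$, also store $bN_t-\Sigma_i$ and its running sum over the current interval. This takes $O((B/b)\ln b)\le m/2$ bits.

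Put $\Omega_s=b^{-1}\sum_{|d|<2b}|Y_{s+d}-Y_s|^2$, and let $\nabla$ be the forward difference. Jensen's inequality gives
$$|Y_s-\tilde Y_s|^2\le\Omega_s,\qquad|\nabla\tilde Y_s|^2\le4\Omega_s/b^2 .$$
Parseval's identity gives
$$\sum_s\Omega_s\le C\int\min(b,|\omega|^{-1})^2|\mathcal Fy|^2\,d\omega\le Cb\|y\|_-^2 .$$
Every $f\in\ell_2$ satisfies $\|f\|_+^2\le C\|\nabla f\|_-^2+2\|f\|^2/b$. Hence
$$\|Y-\tilde Y\|_+^2\le C\|y\|_-^2+Cb\|\nabla\tilde Y\|^2+\frac2b\|Y-\tilde Y\|^2\le C\|y\|_-^2 .$$
So Lemma 1 applies with $\eta=C/B$. It adds $O(\ln^2B)\le m/2$ bits and gives regret $O((T/B)\ln b)=O((T/B)\ln(B/m))$. ∎

## Appendix C: Proof of Lemma 2

**Splitting the influence function.** Write
$$h(\tau)=\int_0^\infty e^{-\sigma\tau}\nu(d\sigma),\qquad\nu(d\sigma)=\sigma^{\gamma-1}e^{-\sigma\tau_0}\,d\sigma/\Gamma(\gamma).$$
Rates $\sigma>T^\theta$ contribute $O(T^{-2})$ to $\mathcal Hy$ and are discarded.

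We also discard the part $h_{\rm tail}$ coming from $\sigma\le\sigma_0=T^{-J\theta}$. Integrating the corresponding bounds for one exponential gives
$$\|h_{\rm tail}\|_1\le C\sigma_0^{\gamma-1},\qquad\|h_{\rm tail}\|^2\le C\sigma_0^{2\gamma-1},\qquad|\mathcal Fh_{\rm tail}(\omega)|\le\frac{C\sigma_0^\gamma}{|\omega|+\sigma_0}. \tag{9}$$

The rest is $\sum_{j=-1}^{J-1}h_j$, where $h_j$ comes from $\sigma\in(T^{-(j+1)\theta},T^{-j\theta}]$. Factor $W=W_1W_2$, where $W_2$ has $r$ rows. We approximate $h_j*f$ separately for each $j$ and each coordinate $f$ of $W_2y$. Fix these, and put
$$A=T^{j\theta},\quad b=\lceil AT^{-\theta}\rceil,\quad\beta=\frac{T^{-\theta}}{2A},\quad\rho=(\epsilon A)^\zeta,\quad K=\lceil8/\theta\rceil .$$

**Eigenvalues.** On $\ell_2(\{0,1,\dots\})$, let $\mathsf G_{aa'}=e^{\beta(a+a')}h_j(a+a'+1)$. With $v(z)=\sum_av_az^a$,
$$\langle\mathsf Gv,v\rangle=\int_{2\beta}^{1/A}\big|v(e^{-(\sigma-\beta)})\big|^2e^{-\sigma}\nu(d\sigma).$$
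So $\mathsf G$ is positive semidefinite, with trace $\lesssim A^{1-\gamma}$. Its eigenvalues $g_1\ge g_2\ge\cdots$ thus satisfy $g_1/\rho\lesssim T^{u(j\theta)}$.

Multiplication by a Blaschke product with $n$ real zeros is an isometry onto a subspace of codimension $n$. By the min–max principle, $g_{n+1}/g_1$ is at most the largest squared modulus of that product on $\{e^{-s}:\beta\le s\le1/A\}$. At $e^{-s}$, the factor with zero $e^{-s'}$ has modulus
$$\frac{\sinh(|s-s'|/2)}{\sinh((s+s')/2)}\le\frac{|s-s'|}{s+s'}=\tanh\frac{|\ln(s/s')|}2 .$$
We will twice use the identity
$$\int_0^\infty\ln\coth(z/2)\,dz=\pi^2/4. \tag{10}$$

Place the values $\ln s'$ at spacing $L^{-1/2}$ across $[\ln\beta,\ln(1/A)]$, with $\lceil L\rceil$ extra points on each side. There are $n_0=(\theta+o(1))L^{3/2}$ zeros. By (10), the squared modulus is at most
$$\exp\Big(-4\sum_{1\le d\le L}\ln\coth\frac d{2\sqrt L}\Big)=e^{-(1-o(1))\pi^2\sqrt L}.$$
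Taking powers of this product gives $g_{in_0+1}\le g_1e^{-i(1-o(1))\pi^2\sqrt L}$ for all $i\ge0$. Hence only $n=O(L^2)$ eigenvalues exceed $\rho$. Summing an arithmetic progression,
$$\sum_{i\le n}\ln\frac{g_i}\rho\le\frac{\theta L^3}{2\pi^2}\big(u(j\theta)+O(\theta)\big)^2+o(L^3). \tag{11}$$

**Rounding.** For $\|v\|\le T$, let $z$ be the least power of two with $z\ge\max(1,\|v\|)$. In the eigenbasis of $\mathsf G$, round coordinate $i\le n$ toward zero to a multiple of $z\rho/(g_i\sqrt n)$. Set the other coordinates to zero. The result $Qv$ satisfies
$$\|Qv\|\le\|v\|,\qquad\|\mathsf G(v-Qv)\|\le3\rho(1+\|v\|). \tag{12}$$
The map $Q$ takes at most $O(L)\prod_{i\le n}(3\sqrt n\,g_i/\rho)$ values. The logarithm of this number obeys the bound in (11).

**The recursion.** Use the blocks $I_i=((i-1)b,ib]$, for $1\le i\le\lceil T/b\rceil$. A *block polynomial* is a sequence that is a polynomial of degree at most $K$ on each block and is zero elsewhere. Let $\Pi$ be the orthogonal projection onto these sequences.

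If $b>1$, each exponential in $h_j$ is within $(2T^{-\theta})^{K+1}\le T^{-8}$ of a polynomial of degree $K$ on any $b$ consecutive nonnegative arguments. Thus replacing $f$ by $\Pi f$ on complete blocks changes $h_j*f$ by $O(T^{-2})$. For $b=1$ it changes nothing.

Keep the integer moments $\sum_ss^ix_s$, $i\le K$, of the current block, using $O(L)$ bits. They determine that block's contribution to within $O(T^{-2})$. When the block ends, they determine $\Pi f$ on it.

Let $\mathsf S$ be the right shift and $v_0=0$. At time $ib$, compute
$$v_i^-=(e^{-\beta}\mathsf S)^bv_{i-1}+\big(e^{-\beta a}(\Pi f)_{ib-a}\big)_{0\le a<b},$$
and store $v_i=Qv_i^-$. For $t\in I_{i+1}$, estimate the contribution of the complete blocks by $e^{-\beta a}(\mathsf Gv_i)_a$, where $a=t-1-ib$. Without rounding this would be exact for the input $\Pi f$. With $d_i=v_i^--v_i$, the rounding error is
$$q^0_t=\sum_{i:\,ib<t}e^{-\beta(t-1-ib)}(\mathsf Gd_i)_{t-1-ib}.$$
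By (12),
$$\|v_i^-\|\le\sum_{i'\le i}e^{-\beta b(i-i')}\|\Pi f\|_{\ell_2(I_{i'})},\qquad\|q^0\|_{\ell_2(I_{i+1})}\le3\rho\sum_{i'\le i}e^{-\beta b(i-i')}(1+\|v_{i'}^-\|). \tag{13}$$
The geometric weights sum to $O(T^{2\theta})$. In particular $\|v_i^-\|\lesssim\sqrt b$, so $Q$ is always defined.

For $b>1$, each summand of $q^0$ is, after time $ib$, a mixture of the exponentials in $h_j$. Its total weight is at most $C\beta^{-1/2}\|d_i\|\le T^2$. So $q^0$ is within $T^{-5}$ of a block polynomial $q$ on every block. For $b=1$, take $q=q^0$ on the blocks.

A polynomial of degree at most $K$ and unit $\ell_2$ norm on a block has values $O(b^{-1/2})$ and increments $O(b^{-3/2})$. This fact, (13) and Young's convolution inequality give
$$\|q\|_\infty\lesssim\rho,\qquad\|q\|\lesssim\rho\big(\sqrt{T/b}+\|\Pi f\|\big). \tag{14}$$

**The total error.** Add the outputs, multiply by $W_1$, and add $\bar x_t$ to obtain $\tilde\lambda_t$. Summing (11) over $j$ and the $r$ coordinates gives the stated memory. Since $\rho\le T^{-\zeta(\alpha-z_*)}$, the uniform error is $o(1)$ for small $\theta$, by (9) and (14).

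If $\zeta=1/2$, then (5) gives $E\|\Pi f\|^2\le CT/b$. So $E\|q\|^2\lesssim\rho^2T/b\lesssim\epsilon T$. By (5) and (9), the tail contributes at most $CT\sigma_0^{2\gamma-1}\le C\epsilon T$.

If $\zeta=1$, note that every block polynomial $\phi$ satisfies
$$\|\phi(\cdot+d)-\phi\|^2\le C\min(1,d/b)\|\phi\|^2 .$$
Since $|\omega|\le C\sum_{d\ge1}d^{-2}|1-e^{\mathrm id\omega}|^2$ and $b\le1/\sigma_0$, we get $\|\phi\|_+\le C\sqrt{L/b}\,\|\phi\|$. By duality, $\|\Pi f\|\le C\sqrt{L/b}\,\|f\|_-$. Now (14) gives
$$\|q\|_+\lesssim\frac\rho b\big(\sqrt T+\|f\|_-\big)\lesssim\epsilon\big(\sqrt T+\|y\|_-\big).$$
By (9), $\|h_{\rm tail}*y\|_+\le C\sigma_0^\gamma\|y\|_-\le C\epsilon\|y\|_-$. The remaining errors, extended by zero, have $\|\cdot\|_+$ norm $O(T^{-3/2})$. This proves (6). ∎

## Appendix D: Proof of Lemma 3

**Choosing the time.** For $\zeta=1/2$, let $D_s$ be the conditional expected regret in round $s$, as in (3).

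For $\zeta=1$, let $\Phi_s(x_{\le s})$ be the maximum of $R_T$ over all continuations of $x_{\le s}$, and put $D_s=\Phi_{s-1}-\Phi_s$. Here $\Phi_0\le\epsilon T$, and $E\Phi_T\ge0$ by (3).

In both cases $D_s\ge0$ and $\sum_sED_s\le\epsilon T$. Averaging over $t\in[T/3,2T/3]$ gives a time at which
$$\sum_{1\le j<J}\frac1{A_j}\,E\sum_{t-A_j<s\le t+2A_j}D_s\le C\epsilon. \tag{15}$$

**The side information.** Fix $j$ and write $A=A_j$. Let $Z_j$ contain the last $\lceil L\rceil$ observations and the sums $\sum_{a<A}(a/A)^ix_{t-a}$ for $0\le i\le CL$, rounded to multiples of $T^{-5}$. Its entropy is $O(L^2)$. For $s\ge2A$, the series
$$h(s+a)=h(s)\sum_{i\ge0}\binom{-\gamma}i\Big(\frac A{s+\tau_0}\Big)^i\Big(\frac aA\Big)^i$$
converges geometrically, uniformly in $a<A$. This proves the first assertion.

**Two histories with the same state.** Let $U$ be the last $A$ observations up to time $t$, and let $V$ be the next $2A$. Draw a fresh sample $U'$ from the conditional law of $U$ given $(S_t,Z_j,O_j)$. Let $\Delta$ be the value of $f_j$ for $U$ minus its value for $U'$, and put $d=\|\Delta\|_{\ell_2[1,2A]}$.

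It suffices to show that $d\le L^2(\epsilon A)^\zeta$ with probability $1-o(1)$. Fixing the best value of $U'$ for each $(S_t,Z_j,O_j)$ then gives the required function.

The two histories have the same law and share their last $\lceil L\rceil$ observations. By (5),
$$Ed^2\le C\sum_{s\ge1}\sum_{a\ge L}h(s+a)^2=O(L^{2-2\gamma})=o(1).$$
Along any common continuation, the two histories give identical predictions, and their Hawkes rates at time $t+s$ differ by $\Delta(s)$. So the two conditional laws of $V$ have relative entropy at most $Cd^2$. By Pinsker's inequality, the law of $(O_j,U',V)$ is within $o(1)$ in total variation of the law of $(O_j,U,V)$.

Let $D$ and $D'$ be the inner sum in (15) along these two histories. Markov's inequality gives
$$\max(D,D')\le L\epsilon A\quad\text{with probability }1-o(1). \tag{16}$$
If $\zeta=1/2$, then (3) gives $d^2\le8(D+D')$, which completes this case.

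If $\zeta=1$, then
$$D'-D=\Phi_{t+2A}(O_j,U,V)-\Phi_{t+2A}(O_j,U',V).$$
After time $t+2A$, the two rates differ by $O(T^{-4})$ on every common continuation. Taylor's theorem therefore gives
$$D'-D=X+M+O(d^2+T^{-3}),\qquad M=\sum_{s=1}^{2A}\Big\langle\frac{x_{t+s}}{\lambda_{t+s}}-\mathbf 1,\Delta(s)\Big\rangle .$$
Here $X$ is the difference of the regrets up to time $t$, a function of $(O_j,U,U')$.

Conditionally on $(O_j,U,U')$, the sum $M$ is a martingale. We have $EM^2\ge\kappa d^2$ by (2), and $EM^4\le Cd^4$ by Azuma's inequality. The Paley–Zygmund inequality, applied to $(X+M)^2$, gives a constant $c_0>0$ such that $|X+M|\ge c_0d$ with conditional probability at least $c_0$.

Choose a small constant $c_1>0$. If $L^2\epsilon A\le d\le c_1$ and $T$ is large, then $|D'-D|>L\epsilon A$ with conditional probability at least $c_0$. By (16), this range of $d$ has probability $o(1)$. The range $d>c_1$ also has probability $o(1)$, since $Ed^2=o(1)$. ∎

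## Appendix E: Proof of Lemma 4

Put $u=u(j\theta)>0$ and $\rho=2L^2(\epsilon A_j)^\zeta$, so that $\rho A_j^{\gamma-1}\lesssim T^{-u}$. We bound the probability that $f_j-f_{j-1}$ lies in a prescribed ball of radius $\rho$. This resolution can be much finer than the effect of a single event, so we use patterns of events whose leading effects cancel.

**A representation of $P$.** Given $O_j$, let each site $(s,k)$ with $t-A_j<s\le t-A_{j-1}$ independently draw one instruction:

- with probability $2\kappa$, be *free* and show a fair coin;
- with probability $W_{kl}h(s-s')$, copy the site $(s',l)$, for each $l$ and $1\le s'<s$;
- with probability $\bar\mu_k-\kappa$, equal one;
- otherwise, equal zero.

By (2) this is well defined, and it generates $O_{j-1}$ with the correct conditional law. Let $\Xi$ denote the instructions, including the coins. Generate later observations from $P$, independently of $\Xi$ given $O_{j-1}$.

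**Windows.** Choose an invertible $r\times r$ submatrix of $W$, and set
$$q_0=\lceil4/\theta\rceil,\quad K=\lceil5(q_0+1)/\theta\rceil,\quad\Delta=\frac{\pi^2}{uL},\quad n=\Big\lfloor\frac{\theta L-2}\Delta\Big\rfloor,$$
$$a_i=\lceil2A_{j-1}e^{i\Delta}\rceil,\qquad N_i=\lfloor a_iT^{-\theta/(q_0+1)}\rfloor\qquad(1\le i\le n).$$
For large $T$, the intervals $[a_i,a_i+N_i]$ are disjoint subsets of $[2A_{j-1},A_j)$, and $N_i\ge T^{\theta/2}$. For each of the $r$ chosen columns $l$, window $i$ consists of the sites of actor $l$ with ages in $[a_i,a_i+N_i)$. Its integer moments are
$$M_{i,q}=\sum_{0\le v<N_i}v^qx_{t-a_i-v,\,l},\qquad0\le q\le K .$$

**Independent switches.** Consider a window of length $N$, and put $D=\lfloor2^{-K-1}\sqrt N\rfloor$. For each $0\le q\le K$ and $0\le e\le2q$, choose $e_1,\dots,e_q\in\{0,1,2\}$ with sum $e$, and form the polynomial
$$\prod_{i=1}^q\big(1-z^{2^iD^{e_i}}\big).$$
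For large $T$, its coefficients lie in $\{0,\pm1\}$ and its degree is at most $N/2$.

A *switch* of type $(q,e)$ is a translate of its support inside the window. A switch has two settings: ones at the positive coefficients and zeros at the negative ones, or the reverse. Changing the setting preserves all moments of order below $q$. It changes the $q$th moment by $\pm q!\,2^{q(q+1)/2}D^e$.

Greedily choose at least $cN$ switches of each type, all disjoint. Call a switch *active* if its sites are free, their coins show one of the two settings, and no instruction copies any of them.

Any other site copies into a given switch with probability at most $1-2\kappa$, and these probabilities sum to at most $2^Kp$. So each switch is active with probability at least $c$.

Resampling one instruction changes the number of active switches by at most three. It has no effect unless its site, its old parent or its new parent is in the window. The expected number of such instructions is $O(N)$. By the Efron–Stein inequality, the number of active switches of each type has variance $O(N)$. Chebyshev's inequality and a union bound show that, with probability $1-o(1)$, every window has at least $cN_i$ active switches of every type.

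On this event, condition on which switches are active and on all of $\Xi$ except their settings. The settings are then independent fair bits, and they affect no other site of $O_{j-1}$. We claim that every value of the moment vector of window $i$ has conditional probability at most
$$C\prod_{q=0}^KN_i^{-q-1/2}. \tag{17}$$

To see this, reveal the switches in increasing order of $q$. At stage $q$, prescribing $M_{i,q}$ prescribes $\sum_{e=0}^{2q}D^eX_e$, where the $X_e$ are independent fair binomials with at least $cN_i$ trials each. This successively prescribes $X_0,X_1,\dots$ modulo $D$. By unimodality, each residue has probability at most $1/D+C/\sqrt{N_i}\le C/D$. Multiplying proves (17).

By Hoeffding's inequality, with probability $1-o(1)$ every $M_{i,q}$ is within $LN_i^{q+1/2}$ of its conditional mean. Let $\mathcal G$ be the event that this holds and that there are enough active switches.

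**A determinant.** Suppose $f_j-f_{j-1}$ lies in a prescribed ball of radius $\rho$. For some offset $1\le s_0\le N_1$, its error at each of the $n$ points $a_i+s_0$ is at most $\rho/\sqrt{N_1}$. Fix this offset, and invert the chosen submatrix of $W$.

Expand $h$ to order $K$ across each window. The total remainder is $O(T^{-4})$. For each column, we obtain
$$\big\|\mathsf A\,(M_{i,q_0})_{i\le n}-\phi\big\|_\infty\le\rho':=C\rho/\sqrt{N_1},$$
where $\phi$ depends only on the ball, the offset, the conditioning and that column's other moments. The matrix is
$$\mathsf A_{ii'}=\binom{-\gamma}{q_0}(b_i+b_{i'})^{-\gamma-q_0},\qquad b_i=a_i+\frac{s_0+\tau_0}2 .$$
Its absolute row sums are $O(nT^{-4})$, while $\rho'\ge T^{-2}$. Surrounding each integer solution by a unit cube shows that there are at most $(4\rho')^n/|\det\mathsf A|$ solutions.

For positive semidefinite matrices, Oppenheim's inequality [20] states that $\det(X\circ X')\ge\det X\prod_iX'_{ii}$. Apply it to $X=[(b_i+b_{i'})^{-1}]$ and $X'=[(b_i+b_{i'})^{1-\gamma-q_0}]$, which are Gram matrices of exponentials. Cauchy's determinant formula then gives
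$$|\det\mathsf A|\ge\prod_i(2b_i)^{-\gamma-q_0}\prod_{i<i'}\tanh^2\frac{\ln(b_{i'}/b_i)}2\ge\prod_i(2b_i)^{-\gamma-q_0}\cdot T^{-(1+o(1))nu/2}.$$
The last step uses (10) and $\ln(b_{i+1}/b_i)=(1+o(1))\Delta$.

On $\mathcal G$, each other moment has at most $3LN_i^{q+1/2}$ possible values. Combine these counts with (17). The probability for one column is at most
$$T^{(1+o(1))nu/2}\prod_{i=1}^n\Big(L^{O(1)}\rho'N_i^{-q_0-1/2}a_i^{\gamma+q_0}\Big).$$
Since $N_i^{-q_0-1/2}\le CT^\theta a_i^{-q_0-1/2}$, each factor in parentheses is $\lesssim\rho A_j^{\gamma-1}\lesssim T^{-u}$.

The columns are conditionally independent, there are at most $T$ offsets, and $n=(1+o(1))\theta uL^2/\pi^2$. So for every ball and every value of $O_j$, the probability that $\mathcal G$ holds and $f_j-f_{j-1}$ lies in the ball is at most $e^{-\Lambda}$, where
$$\Lambda=r\theta L^3\Big(\frac{u^2}{2\pi^2}-O(\theta)\Big).$$

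**Information.** Consider the event that $\mathcal G$ holds and the estimate from $(Y,O_j)$ succeeds. It has probability $1-o(1)$. If $Y$ and $\Xi$ were independent given $O_j$, its probability would be at most $e^{-\Lambda}$. Data processing gives
$$I(Y;O_{j-1}\mid O_j)=I(Y;\Xi\mid O_j)\ge(1-o(1))\Lambda-\ln2 .\qquad∎$$

## Appendix F: Proof of Theorem 2

For the upper bounds, fix $\alpha'\in(\alpha,1)$ and apply Lemma 2 with $\alpha'$ in place of $\alpha$. If $\zeta=1/2$, then (3) gives expected regret $\lesssim T^{1-\alpha'}$.

If $\zeta=1$, then $\eta/\sigma_0\lesssim T^{-\alpha'(1-1/\gamma)}$. So Lemma 1 applies for small $\theta$. It gives worst-case regret $\lesssim T^{1-\alpha'}$ and adds $O(L^2)$ bits.

In both cases the regret is at most $T^{1-\alpha}$ for small $\theta$ and large $T$. Let $T\to\infty$, then $\theta\to0$, then $\alpha'\to\alpha$.

For the lower bounds, take $t$ from Lemma 3. For $2\le j<J$, the variable $Y=(S_t,Z_j,Z_{j-1})$ satisfies the hypothesis of Lemma 4. Removing $Z_j$ and $Z_{j-1}$ lowers the mutual information by $O(L^2)$. The histories $O_j$ are nested, so the chain rule gives
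$$m\ln2\ge\sum_{j=2}^{J-1}I(S_t;O_{j-1}\mid O_j)\ge rL^3\Big(\sum_{j=2}^{J-1}\frac{\theta\,u(j\theta)^2}{2\pi^2}-O(\theta)\Big).$$
Letting $T\to\infty$ and then $\theta\to0$ gives $m\ln2\ge(rc_\zeta-o(1))L^3$. ∎

## Appendix G: Notation Legend

| Symbol | Meaning |
|---|---|
| $p,\ W,\ r$ | Number of actors, network matrix, and its rank |
| $h,\ B,\ \gamma$ | Influence function, window width, power-law exponent |
| $\lambda_t,\ \tilde\lambda_t,\ \hat\lambda_t$ | Hawkes rate, compressed rate, prediction |
| $m,\ S_t$ | Number of bits and tracker state |
| $P,\ \bar x,\ y$ | Model law, its mean, centered stream |
| $\epsilon,\ L$ | $T^{-\alpha}$ and $\ln T$ |
| $\zeta$ | $1$ for worst-case regret, $1/2$ for expected regret |
| $A_j,\ O_j,\ f_j$ | Age scale, older history, influence of newer history |
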